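# Sample Complexity Bounds for the Updated Policy in Iterative Stochastic Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies high-confidence bounds on the expected cost of a policy that was computed from the same runs used to certify it. Kobilarov's bound for iterative stochastic policy optimization is proved for a policy fixed in advance, and it can fail for an updated one. For costs in $[0,b]$, we derive a certificate that is valid for every update rule and uses $L$ adaptively collected batches of $M$ runs. In place of a complexity penalty it has a distance between two known densities. For Gaussian updates that are suitably smooth functions of $p$ sample averages, under moment and Rényi divergence bounds, its expected radius is $O(b\sqrt{\log(1/\delta)/M})$ whenever $p$ is at most a small multiple of $M$. Uniform accuracy over a $p$-parameter family can instead cost $b\sqrt{p/M}$. For steps of size at most $1/L$, we obtain $LM$ in place of $M$ when $pL$ is at most a small multiple of $M$. For reward-weighted regression on one batch, both the rate and the threshold $p\asymp M$ are optimal in order.

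## 1 Introduction

Stochastic policy optimization seeks hyper-parameters $\nu$ with a small expected cost

$$\mathcal J(\nu)=\mathbb E_{\xi\sim\pi(\cdot|\nu),\ \tau\sim p(\cdot|\xi)}[J(\tau)]. \tag{1}$$

Here $\xi$ is a decision vector drawn from a known policy, $\tau$ is the response of an unknown system, and $0\le J\le b$. An iterative method collects $M$ runs under each of $\nu_0,\dots,\nu_{L-1}$ and proposes $\nu_L$. We want to certify $\mathcal J(\nu_L)$ before $\nu_L$ is executed.

Kobilarov [1, Proposition 1] gave the following bound at confidence $1-\delta$:

$$\mathcal J(\nu)\le\frac1{\alpha LM}\sum_{i,j}\psi\!\left(\alpha J(\tau_{ij})\frac{\pi(\xi_{ij}|\nu)}{\pi(\xi_{ij}|\nu_i)}\right)+\frac{\alpha b^2}{2L}\sum_{i=0}^{L-1}e^{D_2(\pi(\cdot|\nu)\|\pi(\cdot|\nu_i))}+\frac{\log(1/\delta)}{\alpha LM}. \tag{2}$$

The function $\psi(x)=\log(1+x+x^2/2)$ is Catoni's [2], and $D_2$ is the Rényi divergence. We call the terms added to the estimate the *radius*. The bound is applied to updated policies in [1] and in later work on predictive control [3]. Its proof, however, treats $\nu$, $\alpha$ and the $\nu_i$ as fixed. In §3 we show that (2) can fail with probability tending to one after a single gradient step.

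We show that the fixed-policy rate can nevertheless be obtained for the updated policy.

- **Validity.** Proposition 1 holds for any update rule and any data-dependent target, with $\alpha$ fixed in advance. For a fixed target it gives the radius in (2) with $\alpha/8$ in place of $\alpha/2$.
- **Rate.** Proposition 2, the main result, bounds the expected radius for the regular Gaussian updates of §3, which depend on $p$ sample averages. With one batch, the fixed-policy rate persists up to $p=cM$. If $p=o(M)$ and $\alpha$ is tuned to the divergence, the expected radius is asymptotically at most half of what (2) gives for the population update fixed in advance. Small steps allow earlier batches to be reused.
- **Optimality.** For reward-weighted regression on one batch, Proposition 3 shows that no valid certificate improves the worst-case rate, or keeps it when $p/M\to\infty$.

**Approach.** We read each batch in random order. Each run evaluates a proxy for the updated policy, built from the runs read before it. This certifies the average proxy. The cost is linear in the policy, so the certificate transfers to the updated policy at the price of a total variation distance. A single proxy is typically at distance of order $\sqrt{p/M}$. We prove that averaging over orders reduces the distance to order $\sqrt p/M$.

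**Earlier bounds for learned policies.** For a fixed target, (2) has been refined through multiple importance sampling [4] and through martingale bounds for adaptive sampling [5]. Learned targets are usually handled with a complexity term for the policy class [6] or a PAC-Bayesian term [7, 8]. Proposition 4 records that uniform accuracy over a class can force an error of order $\sqrt{p/M}$.

Our construction draws on several known ideas. Testing on runs not yet seen is progressive validation [9]. Averaged hold-out estimates have been used for bagged predictors [10] and bagged policies [11]. The closest antecedent is Kääriäinen [12], who transfers a cross-validation bound to the final classifier through a disagreement probability. Our use of earlier batches follows the telescoping in the cram method [13] and in momentum-based variance reduction [14]. The guarantees in [13] are asymptotic and assume that the policy changes by less than order $1/t$ at sample $t$.

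Stability bounds [15, 16] add a sensitivity term to the sampling error, and so suggest our rate. They require a bounded loss and worst-case stability, both of which fail for Gaussian likelihood ratios. Our contribution is the second-order bound on the transfer distance, the resulting rate for a certificate whose validity needs no stability assumption, and the matching threshold.

## 2 Iterative Stochastic Policy Optimization

We use the framework of [1] and write $\pi_i=\pi(\cdot|\nu_i)$.

> **Iterative Stochastic Policy Optimization (ISPO)**
>
> 0. Fix $\pi_0$ and set $i=0$.
> 1. Given the past, draw $M$ independent runs $z_{ij}=(\xi_{ij},\tau_{ij})$ from $\pi_i(\xi)p(\tau|\xi)$.
> 2. Apply an update rule to this batch to obtain $\pi_{i+1}$. The rule may depend on earlier batches.
> 3. Certify $\pi_{i+1}$. Stop, or increase $i$ and return to Step 1.

We certify $\pi_L$ from batches $0,\dots,L-1$. A sliding window is covered by conditioning on everything before it. Spending $\delta/(j(j+1))$ at the $j$-th check permits data-dependent stopping.

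For $S\subseteq[M]=\{1,\dots,M\}$, let $\pi_{i,S}$ be the output of update $i$ when it receives only the runs indexed by $S$. Where the rule is undefined, any default density may be used. Thus $\pi_{i,[M]}=\pi_{i+1}$.

We write $\mathrm{TV}(q,q')=\frac12\int|q-q'|$ and $e^{D_2(q\|\pi)}=\int q^2/\pi$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm of a vector, matrix or tensor. All maps are assumed measurable.

**Cost functions.** We assume only $0\le J\le b$, so indicators of constraint violation are included. The statement in [1] allows a separate bound $b_i$ for each batch. When its divergences are finite, truncating $J$ at $\min_i b_i$ does not change $\mathcal J(\nu)$, so a common bound loses nothing. We use the centered cost $Y=2J/b-1\in[-1,1]$.

## 3 A Specific Application: Gaussian Policy Updates

Suppose the policies are Gaussian on $\mathbb R^d$. Condition on the earlier batches and choose affine coordinates in which $\pi_i=\mathcal N(0,I)$. For $0\prec\Sigma\prec2I$,

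$$D_2(\mathcal N(\mu,\Sigma)\|\pi_i)=\mu^T(2I-\Sigma)^{-1}\mu-\tfrac12\log\det\big(I-(\Sigma-I)^2\big), \tag{3}$$

and otherwise the divergence is infinite.

Let $K\ge1$ and $0<\eta\le1$. We call update $i$ **$(p,\eta,K)$-regular** if the following holds almost surely given the earlier batches. There are a feature map $\phi(z)\in\mathbb R^p$ with mean $\phi^*$, and a $C^3$ map $F=(\mu,\Sigma)$ on the ball $|y-\phi^*|\le1/K$, such that

$$\pi_{i,S}=\mathcal N\Big(F\Big(\frac1{|S|}\sum_{j\in S}\phi(z_{ij})\Big)\Big)$$

whenever the average lies in the ball and the covariance is positive definite. In addition:

- **(R1)** $\|\langle u,\phi-\phi^*\rangle\|_{L^8}\le K|u|$ for all $u$.
- **(R2)** On the ball, $|DF[h]|\le K\eta|h|$, $|D^2F[H]|\le K\eta|H|$ and $|D^3F[h,h,h]|\le K\eta|h|^3$. Here $H$ is any symmetric matrix and $D^2F[H]=\sum_{a,a'}H_{aa'}\partial_a\partial_{a'}F$.
- **(R3)** The population update $\pi_i^*=\mathcal N(F(\phi^*))$ satisfies $\chi_i:=(e^{D_2(\pi_i^*\|\pi_i)}-1)^{1/2}\le K\eta$.

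The parameter $\eta$ is a step size. For $\eta=1$, (R3) asks only for a bounded divergence, which (2) also needs. No smoothness is required of the system or the cost. Regularity is used only to bound the radius, never for validity.

**Reward-weighted regression.** RWR [17], the update used in [1], fits a Gaussian to the weighted runs. Let the weight function $\omega(z)\in[0,1]$ be fixed before the batch, with $\mathbb E\omega\ge\kappa>0$. Examples are $e^{-\beta J}$ and the indicator that $J$ is below a preset threshold. Then

$$\phi=\omega\cdot(1,\ \xi,\ \xi\xi^T-I),\qquad F(y_0,y_1,y_2)=\Big(\frac{y_1}{y_0},\ I+\frac{y_2}{y_0}-\frac{y_1y_1^T}{y_0^2}\Big),$$

and $p=(d+1)(d+2)/2$.

The variable $\langle u,\phi\rangle$ is $\omega$ times a quadratic polynomial $P(\xi)$ with $\|P\|_{L^2}\le\sqrt2|u|$. Gaussian hypercontractivity [18] states that $\|P\|_{L^8}\le7\|P\|_{L^2}$. This gives (R1), and also $|\phi^*|\le\sqrt2$.

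Where $y_0\ge\kappa/2$ and $|y|\le3$, the first three derivatives of $F$ have operator norms bounded in terms of $\kappa$ alone. To bound $D^2F[H]$, split off the row and column of $H$ indexed by $y_0$. This part has rank at most two, so it contributes $O(|H|)$. The remainder contributes $(0,-2H_{11}/y_0^2)$, where $H_{11}$ is the $y_1$ block. This gives (R2).

Hence RWR is regular with $\eta=1$, and $K$ depends only on $\kappa$ and a bound on $D_2(\pi_i^*\|\pi_i)$. For $\omega=e^{-\beta J}$ with $e^{\beta b}<2$, such a bound is automatic by (3): the population covariance lies between $e^{-\beta b}I$ and $e^{\beta b}I$, and $|F(\phi^*)-(0,I)|$ is bounded.

Moving only a fraction $\eta$ of the way to the fitted parameters gives a regular update with step size $\eta$, again by (3). Updating only the mean gives $p=d+1$, and then (R3) holds for every system with $\mathbb E\omega\ge\kappa$.

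**A simple example.** Let $L=1$, $\pi_0=\mathcal N(0,I)$ and $J\equiv b$. Take a gradient step of size $1/b$ on the importance-weighted empirical cost, keeping the covariance fixed. The result is $\pi_1=\mathcal N(-\bar\xi,I)$, where $\bar\xi$ is the sample mean. This update is regular with $p=d$. Its likelihood ratios at the runs are

$$w_j=\exp\big(-\tfrac32|\bar\xi|^2-\langle\bar\xi,\xi_j-\bar\xi\rangle\big).$$

The residuals $\xi_j-\bar\xi$ are independent of $\bar\xi$. Given $\bar\xi$, the $w_j$ have mean at most $e^{-|\bar\xi|^2}$, second moment at most one, and nonpositive correlations.

Let $M\to\infty$ with $d/M\to\gamma>0$. Then $D_2(\pi_1\|\pi_0)=|\bar\xi|^2\to\gamma$ in probability. Since $\psi(x)\le x$ for $x\ge0$, the right side of (2) at $\alpha=M^{-1/2}$ is at most $be^{-\gamma}+o_P(1)$. The true cost is $b$, so (2) fails with probability tending to one.

## 4 PAC Bounds for the Updated Policy

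### 4.1 A concentration-of-measure inequality with proxies

A *scheme* reads the batches chronologically, each in an order fixed in advance. Denote the $t$-th run read by $(\xi_t,\tau_t)$, its centered cost by $Y_t$, and its sampling policy by $\pi_{(t)}$.

Fix a set $T$ of $n$ positions. For each $t\in T$, the scheme supplies a *proxy* $q_t$ determined by the first $t-1$ runs read. A proxy is an integrable function with $\int q_t=1$. It may take negative values.

Let $\rho_0$ be a distribution over schemes, chosen independently of the data. Fix $\alpha>0$, put $\lambda=\alpha b/2$, and define

$$R(q,\pi)=\int\sqrt{\pi^2+\lambda^2q^2}-1\ \le\ \alpha\min\Big\{\frac{\alpha b^2}8\int\frac{q^2}\pi,\ \frac b2\int|q|\Big\}. \tag{4}$$

For a distribution $\rho$ over schemes, let

$$\widehat{\mathcal J}=\frac b2+\frac1{\alpha n}\mathbb E_\rho\sum_{t\in T}Y_t\operatorname{asinh}\frac{\lambda q_t(\xi_t)}{\pi_{(t)}(\xi_t)},\qquad \bar q=\frac1n\mathbb E_\rho\sum_{t\in T}q_t.$$

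**Proposition 1.** *For any update rules, with probability at least $1-\delta$, all $\nu$ and $\rho$ simultaneously satisfy $\mathcal J(\nu)\le\widehat{\mathcal J}+\Delta$, where*

$$\Delta=\frac1{\alpha n}\Big(\mathbb E_\rho\sum_{t\in T}R(q_t,\pi_{(t)})+\mathrm{KL}(\rho\|\rho_0)+\log\frac1\delta\Big)+b\,\mathrm{TV}\big(\pi(\cdot|\nu),\bar q\big), \tag{5}$$

*provided the $\rho$-averages exist. The same statement holds for $\mathcal J(\nu)\ge\widehat{\mathcal J}-\Delta$.*

*Proof.* Let $f(\xi)=\mathbb E[Y|\xi]$, so that $\mathcal J(\nu)=\frac b2(1+\int f\pi(\cdot|\nu))$. Fix a scheme and condition on the first $t-1$ runs read. Then $q=q_t$ and $\pi=\pi_{(t)}$ are known, and the next run is drawn under $\pi$.

Convexity gives $e^{-aY}\le\cosh a-Y\sinh a$. With $a=\operatorname{asinh}(\lambda q(\xi_t)/\pi(\xi_t))$, we obtain

$$\mathbb Ee^{-aY_t}\le\int_{\pi>0}\Big(\sqrt{\pi^2+\lambda^2q^2}-\lambda fq\Big)\le1+R(q,\pi)-\lambda\int fq\le e^{R(q,\pi)-\lambda\int fq}.$$

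The second inequality holds because the integrand is nonnegative where $\pi=0$. Successive conditioning now shows that $\mathbb Ee^Z\le1$ for

$$Z=\sum_{t\in T}\Big(\lambda\int fq_t-Y_t\operatorname{asinh}\frac{\lambda q_t(\xi_t)}{\pi_{(t)}(\xi_t)}-R(q_t,\pi_{(t)})\Big).$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{\rho_0}e^Z\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_\rho Z\le\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta)$ for all $\rho$. Divide by $\alpha n$ and use

$$\frac b2\int f\,\big(\pi(\cdot|\nu)-\bar q\big)\le b\,\mathrm{TV}\big(\pi(\cdot|\nu),\bar q\big).$$

Replacing $J$ by $b-J$ gives the lower bound. □

For a fixed target, take $T=[LM]$ and $q_t=\pi(\cdot|\nu)$. By (4), the radius is at most that of (2) with $\alpha/8$ in place of $\alpha/2$, and the $\nu_i$ may now be adaptive. This constant-factor gain comes simply from centering the cost. Indexing such constant schemes by $\nu$ gives a PAC-Bayesian bound of the usual kind. Choosing $\alpha$ from $N$ preset values replaces $\delta$ by $\delta/N$.

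### 4.2 A certificate without a complexity term

Fix $1\le k<M$. The **shuffled certificate** takes $\rho=\rho_0$ to be uniform over all orders within batches, so the KL term vanishes. The set $T$ consists of the last $M-k$ positions of each batch. When the runs $S$ of batch $i$ have been read, the next proxy is

$$q=\pi_i+(i+1)(\pi_{i,S}-\pi_i). \tag{6}$$

For $L=1$, this is just the update applied to the runs read so far. The certified policy is $\pi_L$ itself, computed from all the runs.

Let $\bar\pi_{i,m}$ be the average of $\pi_{i,S}$ over $|S|=m$, and put $\tilde\pi_i=\frac1{M-k}\sum_{m=k}^{M-1}\bar\pi_{i,m}$. Since $\sum_i((i+1)\pi_{i+1}-i\pi_i)=L\pi_L$,

$$\pi_L-\bar q=\frac1L\sum_{i=0}^{L-1}(i+1)(\pi_{i+1}-\tilde\pi_i). \tag{7}$$

To bound (7), we compare a Gaussian with a mixture of nearby Gaussians. We use a Hermite expansion, as is customary in moment comparisons of mixtures [19]. Below, $\operatorname{av}$ denotes an average over $j$.

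**Lemma 1.** *Let $v_j=(a_j,A_j)$, with $a_j\in\mathbb R^d$, $A_j$ symmetric and $|v_j|\le1/5$. In every dimension,*

$$\mathrm{TV}\big(\mathcal N(0,I),\operatorname{av}\mathcal N(a_j,I+A_j)\big)\le2|\operatorname{av}v_j|+3|\operatorname{av}v_j^{\otimes2}|+11\operatorname{av}|v_j|^3.$$

*Proof.* For $g\in L^2(\mathcal N(0,I))$, expand

$$\mathbb E\big[g(\xi)e^{\langle u,\xi\rangle-|u|^2/2}\big]=\sum_l\langle G_l,u^{\otimes l}\rangle$$

with symmetric tensors $G_l$. Parseval's identity for Hermite polynomials reads $\|g\|_{L^2}^2=\sum_l l!\,|G_l|^2$. We use this expression as a squared norm on power series.

The likelihood ratio $g_j$ of $\mathcal N(a_j,I+A_j)$ lies in $L^2$ by (3), and its series is $\exp\langle v_j,(u,\frac12uu^T)\rangle$. Therefore $\operatorname{av}g_j-1$ has the series

$$\sum_{l\ge1}\frac1{l!}\big\langle W_l,(u,\tfrac12uu^T)^{\otimes l}\big\rangle,\qquad W_l=\operatorname{av}v_j^{\otimes l}.$$

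Split $W_l$ into $2^l$ blocks according to which slots hold matrices. A block $W$ with $s$ matrix slots gives a homogeneous polynomial of degree $l+s\le2l$. Symmetrization does not increase the Frobenius norm, so this polynomial has norm at most $2^{-s}\sqrt{(2l)!}\,|W|$. By Cauchy–Schwarz over the blocks, the $l$-th term of the series has norm at most

$$\frac{\sqrt{(2l)!}}{l!}(5/4)^{l/2}|W_l|\le5^{l/2}|W_l|.$$

Thus $2\,\mathrm{TV}\le\|\operatorname{av}g_j-1\|_{L^2}\le\sum_{l\ge1}5^{l/2}|W_l|$. For $l\ge3$, use $|W_l|\le\operatorname{av}|v_j|^l$ and sum the geometric series. □

We can now state the main result.

**Proposition 2.** *Suppose updates $0,\dots,L-1$ are $(p,\eta,K)$-regular. There are $c,C>0$, depending only on $K$, such that for $p\le ck$ and every fixed $\alpha>0$, the radius of the shuffled certificate for $\pi_L$ satisfies*

$$\mathbb E\Delta\le\frac{\alpha b^2}{8L}\sum_{i=0}^{L-1}\mathbb E\Big[1+(i+1)^2\Big(\chi_i+C\eta\sqrt{\frac pk}\Big)^2\Big]+\frac{\log(1/\delta)}{\alpha L(M-k)}+CbL\Big(\frac{\eta\sqrt p}k+\frac{p^2}{k^3}\Big). \tag{8}$$

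*Proof.* Constants depend only on $K$, and we take $c\le1/2$. Fix $i$, condition on the earlier batches, and translate the features so that $\phi^*=0$. For $k\le m\le M$, write $\phi_j=\phi(z_{ij})$ and $\bar\phi=\operatorname{av}\phi_j$, with averages over $j\le m$.

*Step 1: the divergence near the population update.* By (R3) and (3), the covariance of $F(0)$ has eigenvalues bounded away from $0$ and $2$, and $|F(0)-(0,I)|\le C$. By (R2), the same holds on a ball $|y|\le4r$, for a small constant $r\le1/(4K)$.

Put $A=\Sigma-I$ and $x=(2I-\Sigma)^{-1}\mu$. The gradient of (3) in $(\mu,\Sigma)$ is $(2x,\ xx^T+A(I-A^2)^{-1})$. On this ball its norm is at most $C(|\mu|+|A|)$, while $D_2\ge(|\mu|^2+|A|^2)/2$. Consequently,

$$\chi(y)=\big(e^{D_2(\mathcal N(F(y))\|\pi_i)}-1\big)^{1/2}$$

satisfies $|\nabla\chi^2|\le C\eta\chi$. It is therefore $C\eta$-Lipschitz on the ball.

*Step 2: a likely event.* Let $E_m$ be the event that $|\bar\phi|\le r$ and $\max_j|\phi_j|\le rm$. We claim that

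$$\mathbb P(E_m^c)\le Cp^2/m^4. \tag{9}$$

By (R1) and Minkowski's inequality, $\||\phi_j|\|_{L^8}\le K\sqrt p$. The condition on the maximum thus fails with probability at most $Cp^4/m^7$.

For the other condition, put $s_j=\phi_1+\dots+\phi_j$ and write

$$m^2|\bar\phi|^2=\sum_j|\phi_j|^2+2\sum_j\langle\phi_j,s_{j-1}\rangle.$$

Burkholder's inequality [20] gives $\|\sum X_j\|_{L^4}^2\le C\sum\|X_j\|_{L^4}^2$ for martingale differences. Applied coordinatewise, it gives $\||s_j|\|_{L^4}\le C\sqrt{pm}$. By (R1), a bound of the same order holds for $\|\langle\phi_j,s_{j-1}\rangle\|_{L^4}$. Applying the inequality to the two sums, after centering the first, yields

$$\big\||\bar\phi|^2-\mathbb E|\bar\phi|^2\big\|_{L^4}\le Cm^{-2}(p\sqrt m+m\sqrt p)\le C\sqrt p/m.$$

For small $c$, we have $\mathbb E|\bar\phi|^2\le K^2p/m\le r^2/2$. Markov's inequality proves (9).

*Step 3: deleting one run.* Removing run $j$ changes $\bar\phi$ by $h_j=(\bar\phi-\phi_j)/(m-1)$. These changes sum to zero, and $|h_j|\le3r$ on $E_m$. Put $H=\operatorname{av}h_jh_j^T$.

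On $E_m$, change coordinates so that $\pi_{i,[m]}=\mathcal N(\mu,\Sigma)$ becomes standard. The parameters of $\pi_{i,[m]\setminus j}$ then differ from $(0,I)$ by

$$v_j=\Lambda\big(F(\bar\phi+h_j)-F(\bar\phi)\big),\qquad\Lambda(a,A)=(\Sigma^{-1/2}a,\ \Sigma^{-1/2}A\Sigma^{-1/2}).$$

The operator norm of $\Lambda$ is at most $C$. Hence $|v_j|\le C\eta|h_j|\le1/5$ if $r$ was chosen small enough. Taylor's formula at $\bar\phi$ gives

$$v_j=\Lambda DF[h_j]+\tfrac12\Lambda D^2F[h_jh_j^T]+O(\eta|h_j|^3).$$

The linear terms average to zero. Also $v_j^{\otimes2}=(\Lambda DF[h_j])^{\otimes2}+O(\eta^2|h_j|^3)$. By (R2), each of the three terms in Lemma 1 is at most $C\eta(|H|+\operatorname{av}|h_j|^3)$.

Now $0\preceq H\preceq(m-1)^{-2}\operatorname{av}\phi_j\phi_j^T$, and the Frobenius norm is monotone on positive semidefinite matrices. Moreover,

$$\mathbb E|\operatorname{av}\phi_j\phi_j^T|^2\le|\mathbb E\phi\phi^T|^2+\frac{\mathbb E|\phi|^4}m\le K^4\Big(p+\frac{p^2}m\Big).$$

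Finally, $\mathbb E|h_j|^3\le Cp^{3/2}/m^3$. Using $p\le m$ and (9), we obtain

$$\gamma_m:=\mathbb E\,\mathrm{TV}\big(\pi_{i,[m]},\operatorname{av}\pi_{i,[m]\setminus j}\big)\le C\Big(\frac{\eta\sqrt p}{m^2}+\frac{p^2}{m^4}\Big). \tag{10}$$

*Step 4: summation.* Every subset of size $m-1$ arises equally often by deleting an element from a subset of size $m$. So $\bar\pi_{i,m}-\bar\pi_{i,m-1}$ is the average, over $|S|=m$, of

$$\pi_{i,S}-\frac1m\sum_{j\in S}\pi_{i,S\setminus j}.$$

The runs are i.i.d., which gives $\mathbb E\,\mathrm{TV}(\bar\pi_{i,m},\bar\pi_{i,m-1})\le\gamma_m$. Since $\bar\pi_{i,M}=\pi_{i+1}$, (10) implies

$$\mathbb E\,\mathrm{TV}(\pi_{i+1},\tilde\pi_i)\le\sum_{m=k+1}^M\gamma_m\le C\Big(\frac{\eta\sqrt p}k+\frac{p^2}{k^3}\Big).$$

By (7), the expected total variation term in (5) is bounded by the last term of (8).

It remains to bound $R$. For the proxy (6) with $S=[m]$, we have $\int q^2/\pi_i=1+(i+1)^2\chi(\bar\phi)^2$ on $E_m$. Step 1 and Minkowski's inequality give

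$$\mathbb E[\chi(\bar\phi)^21_{E_m}]\le\big(\chi_i+C\eta\sqrt{p/k}\big)^2.$$

Off $E_m$, use $\int|q|\le2L$ in (4). By (9), this contributes at most $CbLp^2/k^4$ to $\mathbb ER/\alpha$. Averaging over $m$, $i$ and the earlier batches proves (8). □

### 4.3 Sample complexity and computation

**Corollary.** *Assume $(p,\eta,K)$-regular updates and $\delta\le1/2$. There are $c,C>0$, depending only on $K$, for which the following hold.*

*(a) If $L\le1/\eta$ and $pL\le cM$, the choices $k=\lceil M/2\rceil$ and $\alpha=b^{-1}\sqrt{\log(1/\delta)/(LM)}$ give*

$$\mathbb E\Delta\le Cb\sqrt{\frac{\log(1/\delta)}{LM}}.$$

*(b) Let $L=1$, let $K$ be fixed, and let $p/M\to0$. Suppose a number $V\ge e^{D_2(\pi_0^*\|\pi_0)}$ is known. Then $k=\lceil M(p/M)^{1/4}\rceil$ and $\alpha=b^{-1}\sqrt{8\log(1/\delta)/(VM)}$ give*

$$\mathbb E\Delta\le(1+o(1))\,b\sqrt{\frac{V\log(1/\delta)}{2M}}.$$

*Proof.* In (a), each bracket in (8) is bounded by a constant, and the last term is at most $Cb/\sqrt{LM}$. In (b), the bracket is at most $(1+o(1))V$, we have $k=o(M)$, and the last term is $o(b/\sqrt M)$. □

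For a fixed policy with $e^{D_2}=V$, the smallest radius in (2) at $L=1$ is twice the leading term in (b). By the two sides of Proposition 1, our certificate lies between $\mathcal J(\nu_L)$ and $\mathcal J(\nu_L)+2\Delta$ with probability at least $1-2\delta$.

Only one-step divergences enter (8). To see the effect, ignore sampling noise and let unit-covariance Gaussians move along a line in steps of length $s$. Then (2) averages $e^{j^2s^2}$ over $j\le L$, whereas (8) averages $1+j^2(e^{s^2}-1)$, which is never larger. On a path that turns back, the comparison can be reversed.

One need not enumerate all orders. Taking $\rho_0$ uniform on $B$ independently drawn orders preserves validity and adds at most $CbL/\sqrt B$ to (8), after enlarging $C$. Indeed, on the event of Step 2, each $\pi_{i,S}$ has norm at most $C$ in $L^2(1/\pi_i)$. This part of $\tilde\pi_i$ is therefore estimated with expected $L^1$ error at most $C/\sqrt B$, and the remainder is controlled by (9). The integrals in (5) involve only known densities and require no further runs of the system.

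## 5 Application to Reward-Weighted Regression: Optimality

Let $L=1$ and $\pi_0=\mathcal N(0,I_d)$. Consider undamped RWR with $\omega=e^{-\beta J}$ and $\beta>0$. It may update the mean only, with $p=d+1$, or the mean and covariance, with $p=(d+1)(d+2)/2$. A degenerate fitted Gaussian is allowed in this section.

**Proposition 3.** *Let $\delta\le1/8$. Let $U$ be any possibly randomized function of the batch such that $\mathbb P(\mathcal J(\nu_1)\le U)\ge1-\delta$ for every system with costs in $[0,b]$. Then for some system, with probability at least $1/2$,*

$$U-\mathcal J(\nu_1)\ge cb\min\Big\{1,\ \sqrt{\frac{\log(1/\delta)}M}+\frac{\sqrt p}M\Big\}.$$

*The update is $(p,1,K)$-regular for this system. Both $c>0$ and $K$ depend only on $\beta b$.*

*Proof.* In each system below, the response is just a cost in $\{0,b\}$. Under $\mathbb P_0$ it is a fair coin independent of $\xi$, so every policy costs $b/2$. It suffices to prove the two terms separately.

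*The first term.* Let $\mathbb P_1$ use a coin of mean $1/2+\epsilon$, where $\epsilon=\min\{\frac14,\frac15\sqrt{\log(1/\delta)/M}\}$. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4M\epsilon^2<\tfrac16\log(1/\delta).$$

The event $U<b(1/2+\epsilon)$ has $\mathbb P_1$-probability at most $\delta$. If its $\mathbb P_0$-probability were at least $1/2$, data processing would give $\mathrm{KL}\ge\frac12\log(1/\delta)-\log2\ge\frac16\log(1/\delta)$. This contradiction proves the first term.

*The second term.* We use Ingster's mixture method [21] with the following random polynomials.

- For the mean update, let $m=\lfloor\min(\sqrt d,M)\rfloor$. Let $\theta$ be uniform on $\{\pm1\}^{m^2}$, and put $Q_\theta=m^{-1}\sum_{l\le m^2}\theta_l\xi^{(l)}$.
- For the full update, let $m=\lfloor\min(d,M)/2\rfloor$. Let $\theta$ be a uniform $m\times m$ permutation matrix, and put $Q_\theta=x^T\theta y/\sqrt m$, where $(x,y)$ are the first $2m$ coordinates of $\xi$.

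In both cases $\min(\sqrt p,M)\le2m+3$. We may therefore assume $m\ge C_0\sqrt M$ for a large constant $C_0$, since otherwise the first term suffices.

Put $\kappa=e^{-\beta b}$. Fix a small $c_0\le\min(1/50,\kappa^2)$, and set $\epsilon^2=c_0m/M$. Then

$$M^{-1/2}\le m^{-1/2}\le\frac{\epsilon}{C_0\sqrt{c_0}}. \tag{11}$$

Define the system $\mathbb P_\theta$ by $\mathbb E[Y|\xi]=\epsilon\sin Q_\theta(\xi)$. We show that these systems are hard to distinguish from $\mathbb P_0$, although RWR lowers the cost on each of them.

Let $\Gamma=\mathbb E_\xi[\sin Q_\theta\sin Q_{\theta'}]$, with $\theta'$ an independent copy of $\theta$. We claim that $\mathbb Ee^{m|\Gamma|}\le e^3$. In the linear case, $\Gamma=e^{-1}\sinh(\langle\theta,\theta'\rangle/m^2)$. Hence $m|\Gamma|\le|\langle\theta,\theta'\rangle|/m$, and the expectation is at most $2e^{1/2}$.

In the bilinear case, put $N=\theta^T\theta'+\theta'^T\theta$, which has operator norm at most $2$. Integrating over $x$ and then $y$ gives

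$$\mathbb E_\xi\cos(Q_\theta\pm Q_{\theta'})=\det\big(I+(2I\pm N)/m\big)^{-1/2}\in(0,1].$$

These two numbers differ by at most the difference of their logarithms. Since $|\operatorname{artanh}s-s|\le|s|^3$ for $|s|\le2/3$,

$$m|\Gamma|\le\frac m2\Big|\operatorname{tr}\operatorname{artanh}\frac N{m+2}\Big|\le X+1,$$

where $X$ counts the fixed points of $\theta^T\theta'$. The bound $\mathbb E\binom Xl\le1/l!$ gives $\mathbb Ee^X\le e^{e-1}$, which proves the claim.

By Jensen's inequality,

$$1+\chi^2(\mathbb E_\theta\mathbb P_\theta\|\mathbb P_0)=\mathbb E(1+\epsilon^2\Gamma)^M\le\mathbb Ee^{c_0m|\Gamma|}\le e^{3c_0}\le\tfrac{17}{16}.$$

The total variation distance is thus at most $1/8$. Since $\mathbb P_0(U\ge b/2)\ge7/8$, some $\theta$ satisfies

$$\mathbb P_\theta(U\ge b/2)\ge3/4. \tag{12}$$

Fix this $\theta$ and write $Q=Q_\theta$. Under $\pi_0$, $\mathbb EQ=0$ and $\mathbb EQ^2=1$. The value of $\mathbb E[Q\sin Q]$ is $e^{-1/2}$ in the linear case and $(1+1/m)^{-m/2-1}$ in the bilinear case. Both lie in $[1/4,1]$. Also,

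$$\mathbb E[\omega|\xi]=\frac{1+\kappa}2-\frac{1-\kappa}2\,\epsilon\sin Q. \tag{13}$$

By Chebyshev's inequality, the sample mean of $\omega Q$ is within $4/\sqrt M$ of its expectation with probability at least $15/16$. On this event, (11) and a large $C_0$ give

$$\bar Q:=\frac{\sum_j\omega_jQ(\xi_j)}{\sum_j\omega_j}\in\Big[-\frac\epsilon\kappa,\ -\frac{(1-\kappa)\epsilon}{16}\Big]\subset[-1,0). \tag{14}$$

RWR matches the relevant moments, so $\bar Q=\mathbb E_{\pi_1}Q$. In the linear case, it follows that $\mathbb E_{\pi_1}\sin Q=e^{-1/2}\sin\bar Q$.

In the bilinear case, restrict to the first $2m$ coordinates. A standard Gaussian $M\times2m$ matrix has expected operator norm at most $\sqrt M+\sqrt{2m}$ [22]. So with probability at least $15/16$, the fitted parameters satisfy

$$\Sigma+\mu\mu^T\preceq\frac1{\kappa M}\sum_j\xi_j\xi_j^T\preceq CI.$$

The Hessian of $Q$ has operator norm $m^{-1/2}$. Diagonalizing, we can write $Q-\bar Q$ under $\pi_1$ as

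$$\sum_{l\le2m}\tfrac12s_l(g_l^2-1)+\langle a,g\rangle,$$

where $g$ is standard Gaussian and $|s_l|,|a|\le C/\sqrt m$. Dropping the linear part changes $\mathbb E_{\pi_1}\sin Q$ by at most $|a|$. At argument one, the characteristic function of the remaining sum has modulus $\varrho=\prod_l(1+s_l^2)^{-1/4}\ge c$ and phase $\frac12\sum_l(\arctan s_l-s_l)=O(m^{-1/2})$. Hence

$$\mathbb E_{\pi_1}\sin Q=\varrho\sin\bar Q+O(m^{-1/2}).$$

In both cases, (11) and (14) give $\mathbb E_{\pi_1}\sin Q\le-c\epsilon$ with probability at least $7/8$, once $C_0$ is large. Then $\mathcal J(\nu_1)\le b/2-cb\epsilon^2/2$. Together with (12), this proves the second term with probability at least $5/8$.

Finally, (13) and Bessel's inequality give $|F(\phi^*)-(0,I)|\le C\epsilon$. For small $c_0$, (3) yields (R3), and §3 gives the remaining regularity conditions. The same holds for $\mathbb P_0$, with $\epsilon=0$. □

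For fixed $\delta$ and $M\to\infty$, accuracy of order $M^{-1/2}$ is therefore attainable on regular systems when $p\le cM$, and unattainable when $p/M\to\infty$.

For comparison, a standard argument shows what uniform accuracy costs.

**Proposition 4.** *Let $d$ exceed an absolute constant. For any function $U(\mu)$ computed from the batch, some system satisfies, with probability at least $1/2$,*

$$\sup_{|\mu|\le1}|U(\mu)-\mathcal J(\mu,I)|\ge cb\min\{1,\sqrt{d/M}\},$$

*where $c>0$ is absolute.*

*Proof.* Choose at least $e^{c_1d}$ unit vectors $v$ with pairwise inner products at most $1/2$. Let $\mathbb P_v$ have costs in $\{0,b\}$ with $\mathbb E[Y|\xi]=\epsilon\sin\langle v,\xi\rangle$. Its cost function is $\frac b2(1+\epsilon e^{-1/2}\sin\langle v,\mu\rangle)$. Evaluating at $\mu=v$ shows that these functions are separated by a constant multiple of $b\epsilon$ in the supremum norm.

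Also $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le M\epsilon^2$. For $\epsilon^2=c_2\min\{1,d/M\}$ with $c_2$ small, Fano's inequality shows that the function nearest to $U$ is the wrong one with probability at least $1/2$ for some $v$. □

Thus, for mean updates with $d$ a small fixed multiple of $M$, the uniform error does not tend to zero in the worst case. In the same regime, the shuffled certificate for the updated policy has expected radius of order $M^{-1/2}$.

## 6 Conclusion

We derived a certificate for the policy that ISPO actually outputs, valid for bounded costs under any update rule. For regular Gaussian updates it attains the fixed-policy rate with up to $cM$ parameters. For reward-weighted regression on one batch, this threshold is optimal in order.

The rate theorem does not cover temperatures tuned on the current batch or exact minimization of the bound, although the certificate remains valid for them. The condition $pL\le cM$ for several batches has not been shown to be necessary, and the constants have not been evaluated on physical systems.
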